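# Breakdown, bias and sensitivity to one shifted datum in regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Regression-, scale- and rotation-equivariant functionals are studied in the linear model with $p\ge2$ standard normal explanatory variables, normal errors and no intercept. When one of $n$ observations slides a distance $\delta$ along the fitted hyperplane, least squares changes by an amount of order $\delta/n$, whatever $p$ is. We prove that this is incompatible with a breakdown point bounded away from zero. If the maximum bias under $\varepsilon$-contamination is at most $b<\infty$, then near some contaminated distribution the functional either is not Lipschitz or has sensitivity at least $\frac{\varepsilon}{4}\sqrt{(p-1)(1+b^{-2})}$, in units of $\delta/n$. For $\varepsilon$ bounded away from $1/2$ and $b\ge C\varepsilon$, the least possible sensitivity is shown to be of exact order $1+\varepsilon\sqrt p/\min\{b,1\}$. The estimator attaining it uses $\varepsilon$, $b$ and the design distribution. It is studentized by an error-scale estimate whose bias and sensitivity are bounded independently of $p$.

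*AMS subject classifications:* Primary 62F35; secondary 62J05.

*Keywords and phrases:* breakdown point, local-shift sensitivity, maximum bias, leverage points, least weighted squares.

---

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, $\|\cdot\|_F$ is the Frobenius norm, and a prime means transposition. We work with the linear regression model

$$(1)\qquad Y_i=X_i'\beta^0+e_i,\qquad i=1,2,\dots,n,\qquad \beta^0\in R^p .$$

A generic observation is written $Z=(X,Y)$, with $X=(X^{(1)},\dots,X^{(p)})'$.

**Conditions $\mathcal C1$** We have $p\ge2$. The uncontaminated observations are independent, $X_i$ is $N(0,I_p)$, and $e_i$ is $N(0,\sigma^2)$ and independent of $X_i$.

**Remark 1** A lower bound proved under $\mathcal C1$ holds in every larger model. For affine equivariant estimators the identity covariance matrix is only a normalization. The estimator constructed below, however, does use the design distribution.

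Hettmansperger and Sheather [7] reported that misrecording one value of an explanatory variable changed a least median of squares fit completely. Víšek [16] recalls that their figures were due to the algorithm, but that the exact least trimmed squares fit behaves just as badly on the same data. He traces the effect to zero-one weights and suspects that other high-breakdown estimators share it. For this reason he combines his estimate of the error scale with the *least weighted squares* (LWS), whose weights are continuous. This leaves a basic question. Is the sensitivity a defect of particular objective functions, or is it a consequence of robustness itself?

Least squares provides the benchmark. Change $X_i$ by $\Delta x$, and let $\Delta r$ be the change of the $i$-th residual $r_i$ with respect to the old fit. To first order the estimate changes by

$$(2)\qquad \Big(\sum_{j=1}^nX_jX_j'\Big)^{-1}\big(r_i\,\Delta x+X_i\,\Delta r\big).$$

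For large $n$ the second term is of order $\sqrt p\,|\Delta r|/n$. The first is of order $\sigma\|\Delta x\|/n$, with no dependence on $p$. Only the first is present when the point slides along the fitted hyperplane, for instance when a variable with zero fitted coefficient is misrecorded.

We show that in this first term the dimension must appear for every robust equivariant estimator. Let $\lambda$ stand for the coefficient of $\sigma\|\Delta x\|/n$ (see Definition 3). Among equivariant functionals with maximum bias at most $b\sigma$ under $\varepsilon$-contamination, the least possible $\lambda$ is of order

$$(3)\qquad 1+\frac{\varepsilon\sqrt p}{\min\{b,1\}}.$$

The lower bound holds for all $\varepsilon$ and $b$. The upper bound needs $\varepsilon$ bounded away from $1/2$ and $b\ge C\varepsilon$; a bias of smaller order than $\varepsilon$ is impossible, see He and Simpson [6]. Notice that (3) does not decrease further once $b$ exceeds 1. Merely avoiding breakdown under a fixed fraction of outliers costs a factor $\sqrt p$, however large a bias we accept and however smooth the weights are.

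The closest earlier results are the following. Local-shift sensitivity at the model goes back to Hampel [5]. Ellis [4] measured the sets of data at which three particular regression methods are unstable. Davies [2] constructed a high-breakdown regression functional that is Lipschitz at models with normal errors. Maronna, Bustos and Yohai [11] found that the breakdown point of generalized $M$-estimators tends to zero as $p$ grows. Corollary 2 below extends this phenomenon to all equivariant functionals with bounded $\lambda$. He and Simpson [6] proved that locally linear estimators cannot have minimax bias in higher dimensions, whereas the projection estimators of Maronna and Yohai [12] have bias of the optimal order. Their bound places no restriction on the breakdown point. Recent work of Chakraborty, Luo and Barber [1] and of Iverson et al. [8] compares accuracy with stability under replacement of whole observations, which is a different quantity.

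## Sliding an observation along the fitted hyperplane

An estimator is regarded as a functional $T$ with values in $R^p$, defined on a set of distributions on $R^{p+1}$. The estimate is its value at the empirical distribution.

**Definition 1** $T$ is *equivariant* if, for all $a>0$, $\beta\in R^p$ and orthogonal matrices $O$,

$$(4)\qquad T\big(\mathrm{law}(OX,\ aY+(OX)'\beta)\big)=a\,O\,T\big(\mathrm{law}(X,Y)\big)+\beta,$$

the left side being defined whenever the right side is.

We may therefore take $\beta^0=0$ and $\sigma=1$, so that the model distribution is $P=N(0,I_{p+1})$.

**Definition 2** For $\varepsilon\in(0,1)$ let $\mathcal U_\varepsilon$ consist of all distributions $(1-\varepsilon)P+\varepsilon Q$. The *maximum bias* is $B(T,\varepsilon)=\sup_{G\in\mathcal U_\varepsilon}\|T(G)\|$. It is taken as infinite if $T$ is undefined somewhere in $\mathcal U_\varepsilon$. The *breakdown point* is the supremum of those $\varepsilon$ for which $B(T,\varepsilon)<\infty$.

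**Definition 3** $T$ is *$(\lambda,\Lambda)$-stable* on a set of distributions if it is defined there and if, for any $G,\tilde G$ in the set and any jointly defined $(X,Y)\sim G$ and $(\tilde X,\tilde Y)\sim\tilde G$,

$$(5)\qquad \|T(\tilde G)-T(G)\|\le\lambda\,E\|\tilde X-X\|+\Lambda\,E|\tilde r-r|,$$

where $r=Y-X'T(G)$ and $\tilde r=\tilde Y-\tilde X'T(G)$. Let $\lambda(T,G)$ be the infimum of those $\lambda$ for which $T$ is $(\lambda,\Lambda)$-stable on a weak neighbourhood of $G$ for some $\Lambda<\infty$, with $\inf\emptyset=\infty$. The *sensitivity* of $T$ is $\lambda(T,\varepsilon)=\sup_{G\in\mathcal U_\varepsilon}\lambda(T,G)$.

**Remark 2** For two samples differing in one observation, the right side of (5) is $(\lambda\|\Delta x\|+\Lambda|\Delta r|)/n$, in correspondence with (2).

We do not assume that $T$ is differentiable. The first lemma supplies a substitute for the influence function. We write $\partial_j$ and $\partial_y$ for the derivatives in $x^{(j)}$ and $y$, which exist almost everywhere for Lipschitz functions.

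**Lemma 1** Let $H$ have a density and a finite mean. Let $T$ be equivariant and $(\lambda,\Lambda)$-stable on a weak neighbourhood of $H$, with $T(H)=0$. Then there is $\psi:R^{p+1}\to R^p$ such that

$$(6)\qquad \|\psi(\tilde x,\tilde y)-\psi(x,y)\|\le\lambda\|\tilde x-x\|+\Lambda|\tilde y-y|$$

and, for all $j,k$,

$$(7)\qquad E_H\big[(\partial_y\psi)\,X'\big]=I_p,\qquad E_H\big[X^{(k)}\partial_j\psi-X^{(j)}\partial_k\psi\big]=0 .$$

**Proof:** Let $W_1$ be the Wasserstein distance, that is, the infimum of $E\|\tilde Z-Z\|$ over couplings. Take an open $W_1$-ball $\mathcal B$ about $H$ inside the given neighbourhood. By (5), $T$ is bounded on $\mathcal B$, and there

$$(8)\qquad \|T(\tilde G)-T(G)\|\le\big(\lambda+\Lambda\|T(G)\|\big)E\|\tilde X-X\|+\Lambda E|\tilde Y-Y| .$$

So $T$ is $W_1$-Lipschitz on $\mathcal B$. A real Lipschitz function extends from any subset of a metric space (McShane [13]). Extending each coordinate, we obtain a functional $\bar T$ on all distributions with finite mean, which equals $T$ on $\mathcal B$ and is $L$-Lipschitz for some $L<\infty$.

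Let $F_n(z_1,\dots,z_n)$ be the value of $\bar T$ at the empirical distribution of $z_1,\dots,z_n$. This function is symmetric and $(L/n)$-Lipschitz in each argument. Let $Z_1,Z_2,\dots$ be independent with law $H$. Their empirical distributions $H_n$ satisfy $W_1(H_n,H)\to0$ almost surely. Put

$$\psi_n(z)=n\big[EF_n(z,Z_2,\dots,Z_n)-EF_n(0,Z_2,\dots,Z_n)\big].$$

These functions are $L$-Lipschitz and vanish at $0$. Along a subsequence they converge locally uniformly to some $\psi$, and their derivatives converge to $D\psi$ in the weak-* topology of $L^\infty$.

Fix $z$ and $\tilde z$. The empirical distributions of $(z,Z_2,\dots,Z_n)$ and $(\tilde z,Z_2,\dots,Z_n)$ almost surely enter $\mathcal B$, and the values of $T$ at them tend to $0$. Hence (8) and bounded convergence give (6).

Now let $z\mapsto\exp(uM)z$, $u\in R$, be a linear flow. Since $H$ has a density, $F_n$ is almost surely differentiable at the sample, and

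$$\Gamma_n:=\frac{d}{du}F_n\big(\exp(uM)Z_1,\dots,\exp(uM)Z_n\big)\Big|_{u=0}=\sum_{i=1}^n(D_iF_n)\,MZ_i .$$

By symmetry, $E\Gamma_n=E_H[D\psi_n(Z)MZ]$, which tends to $E_H[D\psi(Z)MZ]$ along the subsequence. Moreover $\|\Gamma_n\|\le L\|M\|n^{-1}\sum_i\|Z_i\|$, so the $\Gamma_n$ are uniformly integrable.

When $H_n\in\mathcal B$, we can read $\Gamma_n$ from (4). For the flow $(x,y)\mapsto(x,y+u\,x'\beta)$ it equals $\beta$. For the rotation in the coordinates $j,k$, with generator $J$, it equals $JT(H_n)$, which tends to $0$. Passing to the limit in $E\Gamma_n$ gives (7). □

**Corollary 1** If an equivariant $T$ is $(\lambda,\Lambda)$-stable on a weak neighbourhood of $P$, then $\lambda\ge1$ and $\Lambda\ge\sqrt p$.

**Proof:** Taking $O=-I_p$ in (4) shows that $T(P)=0$. By (7) and two Gaussian integrations by parts,

$$1=E[X^{(1)}\partial_y\psi_1]=E[Y\partial_1\psi_1]\le\lambda E|Y|\le\lambda .$$

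The trace of (7) gives $p=E[X'\partial_y\psi]\le\Lambda\sqrt p$. □

For the main bound we build a barrier out of leverage points and move it across the parameter space. An estimator pushed ahead of the barrier exceeds the permitted bias, and one that jumps over it is discontinuous. The only other possibility is to pass through it, and then (7) forces a large sensitivity.

**Theorem 1** Let Conditions $\mathcal C1$ hold, let $\varepsilon\in(0,1)$ and $0<b<\infty$, and let $T$ be equivariant with $B(T,\varepsilon)\le b$. Then

$$(9)\qquad \lambda(T,\varepsilon)\ \ge\ \frac{\varepsilon}{4}\sqrt{(p-1)\big(1+b^{-2}\big)} .$$

**Proof:** We may assume that $\lambda(T,G)<\infty$ for all $G\in\mathcal U_\varepsilon$.

*The contamination.* Let $\xi,e\in R$ and $V=(V_2,\dots,V_p)$ be independent and standard normal. For $t\in[-b,b]$ put

$$r=e-t\xi,\qquad s=\sqrt{1+t^2},\qquad \rho=\frac{b}{\sqrt{1+b^2}},\qquad \kappa=\frac{2\rho}{\varepsilon s}.$$

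Then $P$ is the law of $X=(\xi,V)$, $Y=tX^{(1)}+r$. Let $Q_t$ be the law of

$$X=(\xi+\kappa r,\,V),\qquad Y=tX^{(1)}+r,$$

and let $G_t=(1-\varepsilon)P+\varepsilon Q_t$.

Since $G_t$ is invariant under $V\mapsto-V$, we have $T(G_t)=(\tau(t),0,\dots,0)'$ with $|\tau(t)|\le b$. The map $t\mapsto G_t$ is $W_1$-continuous, so $\tau$ is continuous by (5). Hence $\tau(t)=t$ for some $t\in[-b,b]$. Fix this $t$.

Let $H$ be the law of $(X,Y-tX^{(1)})$ under $G_t$, that is,

$$H=(1-\varepsilon)\,\mathrm{law}(\xi,V,r)+\varepsilon\,\mathrm{law}(\xi+\kappa r,V,r).$$

By equivariance, $T(H)=0$ and $\lambda(T,H)=\lambda(T,G_t)$. Take any $\lambda>\lambda(T,H)$ and the corresponding function $\psi$ of Lemma 1.

*Reduction to two variables.* For $(u,y)\in R^2$ put

$$h(u,y)=\frac1{p-1}\sum_{j=2}^pE\big[V_j\,\psi_j(u,V,y)\big].$$

This function is Lipschitz. Denote its partial derivatives by $h_1$ and $h_2$. By (6) and $E\|V\|\le\sqrt{p-1}$,

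$$|h_1|\le\ell:=\lambda/\sqrt{p-1}.$$

Under $H$, the vector $V$ is independent of $(X^{(1)},Y)$. Integration by parts therefore gives $E_H[X^{(1)}\partial_j\psi_j]=E_H[X^{(1)}V_j\psi_j]$ for $j\ge2$. Take the $j$-th diagonal entry of the first identity in (7), and the $j$-th coordinate of the second with $k=1$. Averaging over $j\ge2$ yields

$$(10)\qquad E_H\,h_2=1,\qquad E_H\big[X^{(1)}h-h_1\big]=0,$$

with all functions evaluated at $(X^{(1)},Y)$.

*The inequality.* Put $\tilde h(u,y)=h(u+\kappa y,y)$. From now on functions are evaluated at $(\xi,r)$. This pair is normal with variances $1$ and $s^2$ and covariance $-t$, so every Lipschitz $f$ satisfies

$$(11)\qquad E[\xi f]=E[f_1-tf_2],\qquad E[rf]=E[s^2f_2-tf_1].$$

Write

$$D=(1-\varepsilon)Eh_2+\varepsilon E\tilde h_2,\qquad m=\frac{E[rh]}{s^2},\qquad \tilde m=\frac{E[r\tilde h]}{s^2}.$$

The first identity in (10) says that $D=1+\varepsilon\kappa E\tilde h_1$. Hence

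$$(12)\qquad |D|\ge1-\varepsilon\kappa\ell .$$

The second identity in (10) says that

$$(1-\varepsilon)E[\xi h-h_1]+\varepsilon E[(\xi+\kappa r)\tilde h-\tilde h_1]=0,$$

which by (11) becomes $tD=\varepsilon\kappa s^2\tilde m$. Since $|t|/s\le\rho$, we have $|t|/s^2\le\varepsilon\kappa/2$, and so $|\tilde m|\le|D|/2$.

Further, $|h-\tilde h|\le\ell\kappa|r|$ implies $|m-\tilde m|\le\kappa\ell$. The second formula in (11) gives

$$D=\tilde m+(1-\varepsilon)(m-\tilde m)+\frac t{s^2}\big((1-\varepsilon)Eh_1+\varepsilon E\tilde h_1\big).$$

Consequently

$$\tfrac12|D|\le(1-\varepsilon)\kappa\ell+\tfrac12\varepsilon\kappa\ell .$$

Together with (12) this yields $\kappa\ell\ge\frac12$. Letting $\lambda$ decrease to $\lambda(T,G_t)$, we obtain

$$(13)\qquad \lambda(T,G_t)\ge s\,\frac{\varepsilon\sqrt{p-1}}{4\rho}.$$

As $s\ge1$, (9) follows. □

**Corollary 2** Let Conditions $\mathcal C1$ hold. If an equivariant $T$ has finite maximum bias at level $\varepsilon$ and $\lambda(T,\varepsilon)\le L$, then $\varepsilon\le4L/\sqrt{p-1}$.

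**Remark 3** At the distribution $G_t$ found in the proof, the residuals of $T$ are exactly $N(0,s^2)$. By (13), the bound holds even in units of their standard deviation $s$. At the same distribution the coefficient of $\|\Delta x\|/n$ in (2) has, in the limit, root mean square at most $s/(1-\varepsilon)$. Thus neither large residuals nor collinearity cause the effect.

The constant $\lambda$ was used only for a change of the first coordinate of one observation, with the response left unchanged. So suppose that $\lambda(T,G)$ is finite throughout $\mathcal U_\varepsilon$, and let $\lambda_0$ be smaller than the right side of (9). Then there are arbitrarily large samples, arbitrarily close to $H$, in which altering *one entry of the design matrix* by some $\delta\neq0$ moves the estimate by more than $\lambda_0|\delta|/n$.

## Studentizing by weighted order statistics of squared residuals

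We now construct an estimator attaining (3). This section provides its error scale and a pilot estimator.

**Conditions $\mathcal C2$** Numbers $\bar\varepsilon\in(0,\frac12)$, $\alpha\in(\frac12,1-\bar\varepsilon)$ and $\eta\in(0,\frac1{10}]$ with $(1+\eta)\bar\varepsilon<1-\alpha$ are fixed. The weight function $w:[0,1]\to[0,1]$ is continuous and nonincreasing, equals 1 on $[0,\frac12]$, and vanishes on $[\alpha,1]$. The contamination level satisfies $0<\varepsilon\le\bar\varepsilon$.

Conditions $\mathcal C1$ and $\mathcal C2$ are assumed from now on. The positive constants $c,C,C_0,C_1,K$ depend only on $\bar\varepsilon,\alpha,\eta$ and $w$. The values of $c$ and $C$ may change from line to line.

Put

$$\omega(x)=\min\{1,(3-\|x\|/\sqrt p)_+\},\qquad \Omega(G)=E_G[\omega(X)XX'].$$

By symmetry, $\Omega(P)=\nu I_p$ for some $\nu\le1$. The following class allows us to treat distributions and samples together.

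**Definition 4** A distribution $P^*$ is *accurate* if

(a) $|P^*(E)-P(E)|\le\eta\varepsilon$ for every intersection $E$ of at most two half-spaces, and for $E=\{\|x\|\le2\sqrt p\}$;

(b) $\|\Omega(P^*)-\nu I_p\|\le\varepsilon$;

(c) $\|E_{P^*}[\omega(X)X\,I\{Y>t\}]\|\le\varepsilon$ for all $t\in R$.

Let $\mathcal R_\varepsilon$ consist of all $(1-\varepsilon)P^*+\varepsilon Q$ with $P^*$ accurate and $Q$ arbitrary.

**Lemma 2** (i) $\mathcal R_\varepsilon$ is a weak neighbourhood of every $G\in\mathcal U_\varepsilon$.

(ii) Let $m\ge Cp/\varepsilon^2$. With probability at least $1-C\exp(-cm\varepsilon^2)$, the empirical distribution of $m$ independent observations from $P$ is accurate, and remains so when any one observation is changed.

**Proof:** (i) Let $G_k\to G=(1-\varepsilon)P+\varepsilon Q$ weakly. By Skorohod's representation, choose $Z_k\sim G_k$ converging almost surely to $Z\sim G$. After enlarging the probability space, there is an event of probability $1-\varepsilon$ conditionally on which $Z\sim P$. Conditioning on it gives $G_k=(1-\varepsilon)P_k+\varepsilon Q_k$ with $P_k\to P$ weakly.

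Weak convergence to a law with a density is uniform over measurable convex sets (Ranga Rao [14]). This gives (a) for large $k$. Condition (b) concerns a bounded continuous function. For (c), split each coordinate of $\omega(x)x$ into its positive and negative parts. This produces monotone functions of $t\in[-\infty,\infty]$ that converge pointwise to continuous limits, hence uniformly. So $G_k\in\mathcal R_\varepsilon$ for large $k$.

(ii) We check (a)–(c) with the right sides halved, using standard bounds from Vershynin [15, Chapters 4 and 8].

The sets in (a) have Vapnik–Chervonenkis dimension at most $Cp$. The expected uniform deviation is thus at most $C\sqrt{p/m}$, and the bounded differences inequality applies.

The vector $\sqrt{\omega(X)}X$ is sub-Gaussian with an absolute constant. So the norm in (b) is at most $C\big(\sqrt{(p+u)/m}+(p+u)/m\big)$ with probability at least $1-2\exp(-u)$. Take $u=cm\varepsilon^2$.

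Conditionally on the responses, the sums in (c) are partial sums of the independent symmetric sub-Gaussian vectors $\omega(X_i)X_i$. Lévy's inequality reduces their maximum to the full sum. The norm of the latter is at most $C\sqrt{m(p+u)}$ with probability at least $1-2\exp(-u)$.

Finally, changing one observation alters the three left sides by at most $1/m$, $9p/m$ and $6\sqrt p/m$. These amounts are less than the remaining halves. □

Let $r(\beta)=Y-X'\beta$. Let $q_{G,\beta}$ be the quantile function of $|r(\beta)|$ under $G$, and put $q_0=q_{P,0}$. Define

$$(14)\qquad \sigma_G^2(\beta)=\frac{\int_0^1w(u)\,q_{G,\beta}^2(u)\,du}{\int_0^1w(u)\,q_0^2(u)\,du},\qquad \sigma(G)=\inf_{\beta}\sigma_G(\beta).$$

This is the functional form of the scale estimate of Víšek [16], evaluated at the LWS fit. For a coupling of $G$ and $\tilde G$ we write

$$W=E\|\tilde X-X\|+E|\tilde Y-Y| .$$

**Lemma 3** Let $G,\tilde G\in\mathcal R_\varepsilon$ and $s_\beta=(1+\|\beta\|^2)^{1/2}$. Then, for all $\beta$,

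$$(15)\qquad cs_\beta\le\sigma_G(\beta)\le Cs_\beta,\qquad |\sigma_{\tilde G}(\beta)-\sigma_G(\beta)|\le Cs_\beta W.$$

Moreover,

$$(16)\qquad c\le\sigma(G)\le C,\qquad|\sigma(G)-1|\le C\varepsilon,\qquad|\sigma(\tilde G)-\sigma(G)|\le CW .$$

**Proof:** By (a), the distribution functions of $|r(\beta)|$ under $G$ and $P$ differ by at most $\varepsilon_1=(1+\eta)\varepsilon$. Hence, for $0<u\le\alpha$,

$$q_0\big((u-\varepsilon_1)_+\big)\le q_{G,\beta}(u)/s_\beta\le q_0(u+\varepsilon_1).$$

By $\mathcal C2$, $q_0$ is Lipschitz on $[0,\alpha+(1+\eta)\bar\varepsilon]$, and $\varepsilon_1$ stays below $\frac12$ by a fixed margin. This gives the first part of (15), and also $|\sigma_G(\beta)/s_\beta-1|\le C\varepsilon$.

The $L^1$-distance of two quantile functions is at most the mean absolute difference under any coupling. So $\int|q_{\tilde G,\beta}-q_{G,\beta}|\le s_\beta W$, and therefore $|\sigma^2_{\tilde G}(\beta)-\sigma^2_G(\beta)|\le Cs_\beta^2W$. Dividing by $\sigma_{\tilde G}(\beta)+\sigma_G(\beta)$ completes (15).

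By (15), the infimum in (14) may be restricted to $\|\beta\|\le C$, and (16) follows. □

**Remark 4** By (15), the LWS minimizers are bounded over $\mathcal U_\varepsilon$. Theorem 1 thus applies to every equivariant version of LWS under $\mathcal C2$, however smooth $w$ is. By (16), the *minimal value* of the LWS criterion has bias and sensitivity bounded independently of $p$.

Put $\chi_\sigma(r)=\sigma\tanh(r/\sigma)$. This function is bounded by $\sigma$ and is 1-Lipschitz in each of $r$ and $\sigma$. Define

$$D_G(\beta)=\sup_{\|v\|=1}E_G\big[\chi_{\sigma(G)}(r(\beta))\tanh(v'X)\big],\qquad \pi_G(\beta)=K\big(D_G(\beta)+\sigma_G(\beta)-\sigma(G)\big).$$

Both $D_G(\beta)$ and $\sigma_G(\beta)-\sigma(G)$ are nonnegative. For a symmetric positive definite matrix $A$ and $g\sim N(0,I_p)$, put

$$(17)\qquad k_G(v)=\sup_\beta\big\{v'\beta-\|v\|\,\pi_G(\beta)\big\},\qquad \beta^*(G,A)=A^{-1}E\big[g\,k_G(Ag)\big].$$

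The supremum is modelled on McShane's extension formula [13]. The Gaussian average is the classical formula for the Steiner point, and a standard device for extending Lipschitz maps into Euclidean space; compare Johnson and Lindenstrauss [9]. The matrix $A$ will let us pay for this device only in the directions that need it.

**Lemma 4** The constant $K$ can be chosen so that, for $G,\tilde G\in\mathcal R_\varepsilon$ and positive definite $A,\tilde A$, the vectors $\beta^*=\beta^*(G,A)$ and $\tilde\beta^*=\beta^*(\tilde G,\tilde A)$ satisfy

$$(18)\qquad \|\beta^*\|\le C\varepsilon,\qquad \|\tilde A(\tilde\beta^*-\beta^*)\|\le C\|\tilde A\|_FW+C\varepsilon\|\tilde A-A\|_F .$$

**Proof:** The hyperbolic tangent of a linear form equals $-1$ plus a mixture, of total mass 2, of indicators of half-spaces. By (a) and (16), the expectation in $D_G$ therefore changes by at most $C\varepsilon$ when it is taken under $P$, with $\sigma=\sigma(G)$ kept fixed.

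Under $P$ this expectation vanishes at $\beta=0$. For $\|\beta\|=t>0$ and $v=-\beta/t$ it equals

$$f(t)=E[\chi_\sigma(e+t\xi)\tanh\xi],$$

where $e,\xi$ are independent and standard normal. We have $f(0)=0$, and

$$\frac{df}{dt}=E\big[\cosh^{-2}\big((e+t\xi)/\sigma\big)\,\xi\tanh\xi\big]$$

is bounded away from zero on bounded intervals.

By (15), there is $C_0$ such that $\sigma_G(\beta)-\sigma(G)\ge c\|\beta\|$ for $\|\beta\|\ge C_0$. For $\|\beta\|\le C_0$ we have just shown that $D_G(\beta)\ge c\|\beta\|-C\varepsilon$. Thus, for a suitable $K$,

$$\pi_G(\beta)\ge2\|\beta\|-C\varepsilon\quad\text{for all }\beta,\qquad \pi_G(0)\le C\varepsilon .$$

The expression maximized in (17) is then at most $\frac12\|v\|(C\varepsilon-\pi_G(\beta))$, while at $\beta=0$ it is at least $-C\varepsilon\|v\|$. For every $v$, the supremum may therefore be restricted to the set $\{\pi_G\le3C\varepsilon\}$, on which $\|\beta\|\le2C\varepsilon$. It follows that $k_G$ is Lipschitz with constant $5C\varepsilon$. Integration by parts gives $\beta^*=E\nabla k_G(Ag)$, which proves the first bound.

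Lemma 3 and the Lipschitz properties of $\chi$ give $|\pi_{\tilde G}(\beta)-\pi_G(\beta)|\le CW$ on the ball just mentioned. Hence $|k_{\tilde G}(v)-k_G(v)|\le C\|v\|W$. For any square-integrable real function $\phi$ we have $\|E[g\phi(g)]\|^2\le E\phi^2(g)$, and also $E\|Ag\|^2=\|A\|_F^2$. Therefore

$$\|\tilde A\tilde\beta^*-A\beta^*\|\le C\|\tilde A\|_FW+C\varepsilon\|\tilde A-A\|_F .$$

Adding $\|(A-\tilde A)\beta^*\|\le C\varepsilon\|\tilde A-A\|_F$ gives the second bound. □

## Shrinking in the directions of excess leverage

A bounded-influence estimating equation is stable, but leverage points can bias it. They can do so only in directions in which they inflate the second moments of the design. The analogous observation underlies the estimators of the mean of Diakonikolas et al. [3] and of Lai, Rao and Vempala [10]. We shrink towards the pilot in those directions.

For a symmetric matrix $M$, let $M_+$ be obtained by replacing its negative eigenvalues by zero. The symbol $\succeq$ denotes the semidefinite order.

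**Definition 5** For $b\in[\varepsilon,1]$ put

$$S(G)=\big(\Omega(G)-(1-\varepsilon)\nu I_p\big)_++\varepsilon I_p,\qquad A(G)=b^{-1}\big(\varepsilon S(G)\big)^{1/2},$$

$$\Psi_G(\beta)=E_G\big[\omega(X)\,X\,\chi_{\sigma(G)}(r(\beta))\big].$$

Let $T_{\varepsilon,b}(G)$ be the solution of

$$(19)\qquad \Psi_G(\beta)=A(G)^2\big(\beta-\beta^*(G,A(G))\big).$$

**Remark 5** The definition applies whenever $\sigma(G)>0$ and the expectation in (17) exists, in particular on $\mathcal R_\varepsilon$. The right side of (19) minus the left side is the gradient of a strongly convex function, so there is exactly one solution.

Under $Y\mapsto aY+X'\beta$, the matrix $A$ is unchanged, $\sigma(G)$ is multiplied by $a$, and $k_G(v)$ becomes $ak_G(v)+v'\beta$. Hence $\beta^*$ becomes $a\beta^*+\beta$. All ingredients commute with orthogonal maps of $X$. So $T_{\varepsilon,b}$ is equivariant.

**Assertion 1** Let $G=(1-\varepsilon)P^*+\varepsilon Q$ and $\tilde G$ belong to $\mathcal R_\varepsilon$, with $P^*$ accurate. Put $A=A(G)$ and $\tilde A=A(\tilde G)$. Then, for all $d\in R^p$,

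$$(20)\qquad \varepsilon\|d\|\le b\|Ad\|,\qquad \varepsilon E_Q\big[\omega(X)|X'd|\big]\le b\|Ad\|.$$

Moreover,

$$(21)\qquad \|A\|_F\le\frac{C\varepsilon\sqrt p}{b},\qquad \|\tilde A^2-A^2\|_F\le\frac{C\varepsilon\sqrt p}{b^2}W,\qquad\|\tilde A-A\|_F\le\frac{C\sqrt p}{b}W .$$

**Proof:** By (b), $\Omega(G)-(1-\varepsilon)\nu I_p=\varepsilon\Omega(Q)+M$ with $\|M\|\le\varepsilon$. Hence $S(G)\succeq\varepsilon I_p$ and $S(G)\succeq\varepsilon\Omega(Q)$. With the Cauchy–Schwarz inequality this gives (20).

Since $\operatorname{tr}\Omega(Q)\le9p$, we have $\operatorname{tr}S(G)\le11\varepsilon p$, which is the first bound in (21).

In the Frobenius norm, the map $x\mapsto\omega(x)xx'$ is $15\sqrt p$-Lipschitz. The map $M\mapsto M_+$ is 1-Lipschitz, being the projection onto a convex cone. This gives the second bound.

For the third, take the Frobenius inner product of

$$\tilde A^2-A^2=\tilde A(\tilde A-A)+(\tilde A-A)A$$

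with $\tilde A-A$. As $A,\tilde A\succeq(\varepsilon/b)I_p$, we get $\|\tilde A-A\|_F\le\frac b{2\varepsilon}\|\tilde A^2-A^2\|_F$. □

**Theorem 2** Let Conditions $\mathcal C1$ and $\mathcal C2$ hold, and let $\varepsilon\le b\le1$. Then $\|T_{\varepsilon,b}(G)\|\le C_1b$ for all $G\in\mathcal R_\varepsilon$, and $T_{\varepsilon,b}$ is $(\lambda,\Lambda)$-stable on $\mathcal R_\varepsilon$ with

$$(22)\qquad \lambda=C\Big(1+\frac{\varepsilon\sqrt p}{b}\Big),\qquad\Lambda=C\sqrt p .$$

**Proof:** *Curvature.* The matrix

$$-D\Psi_G(\beta)=E_G\big[\omega(X)XX'\cosh^{-2}\big(r(\beta)/\sigma(G)\big)\big]$$

is positive semidefinite. For a unit vector $v$, each of the events $\{\|X\|\le2\sqrt p\}$, $\{|v'X|\ge\frac14\}$ and $\{|r(\beta)|\le2s_\beta\}$ has $P$-probability at least $\frac34$. By (a) and $\eta\varepsilon\le\frac1{20}$, their intersection has $P^*$-probability at least $\frac1{10}$. Hence, on any ball of constant radius about the origin,

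$$(23)\qquad -D\Psi_G(\beta)\succeq cI_p,$$

where $c$ depends also on the radius.

*Bias.* Write $T=T_{\varepsilon,b}(G)$ and $d=T-\beta^*$. By (19),

$$(24)\qquad d'\big(\Psi_G(\beta^*)-\Psi_G(T)\big)+\|Ad\|^2=d'\Psi_G(\beta^*).$$

By (c), (16) and the mixture representation of the hyperbolic tangent, the contribution of $P^*$ to $\Psi_G(0)$ has norm at most $C\varepsilon$. By (b), passing from $0$ to $\beta^*$ changes this contribution by at most $2\|\beta^*\|\le C\varepsilon$. Using (20) for this part and for the contribution of $Q$, we bound the right side of (24) by

$$Cb\|Ad\|\le\|Ad\|^2+C^2b^2 .$$

Apply (23) on the unit ball about $\beta^*$, and semidefiniteness outside it. The first term of (24) is then at least $c\|d\|\min\{1,\|d\|\}$. Since $\varepsilon\le b\le1$, we conclude that

$$(25)\qquad \|T-\beta^*\|\le Cb,\qquad\|T\|\le C_1b .$$

*Stability.* Take a coupling of $G,\tilde G\in\mathcal R_\varepsilon$, and mark the quantities belonging to $\tilde G$ by a tilde. Put $W_X=E\|\tilde X-X\|$ and $W_r=E|\tilde r-r|$, with residuals as in (5). By (25), $W\le C(W_X+W_r)$.

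Let $\Phi(\beta)=A^2(\beta-\beta^*)-\Psi_G(\beta)$, so that $\Phi(T)=0=\tilde\Phi(\tilde T)$. Now put $d=\tilde T-T$ and $N=(\|d\|^2+\|\tilde Ad\|^2)^{1/2}$. By (23) and (25),

$$(26)\qquad cN^2\le d'\big(\tilde\Phi(\tilde T)-\tilde\Phi(T)\big)=d'\big(\Phi(T)-\tilde\Phi(T)\big).$$

We have

$$\Phi(T)-\tilde\Phi(T)=(A^2-\tilde A^2)(T-\beta^*)+\tilde A^2(\tilde\beta^*-\beta^*)+\big(\Psi_{\tilde G}(T)-\Psi_G(T)\big).$$

By (21) and (25), the first term contributes at most $CN(\varepsilon\sqrt p/b)W$ to (26). By (18) and (21), the second contributes at most

$$\|\tilde Ad\|\cdot\|\tilde A(\tilde\beta^*-\beta^*)\|\le CN\frac{\varepsilon\sqrt p}{b}W .$$

In the third term, first replace $(X,r)$ by $(\tilde X,\tilde r)$ while keeping the scale $\sigma(G)$. The map $x\mapsto\omega(x)x$ is 4-Lipschitz and bounded by $3\sqrt p$, so this contributes at most $N(CW_X+3\sqrt p\,W_r)$. Then replace $\sigma(G)$ by $\sigma(\tilde G)$. By (16), (b) and (20), this contributes at most

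$$|\sigma(\tilde G)-\sigma(G)|\cdot E_{\tilde G}\big[\omega(X)|X'd|\big]\le CW\big(2\|d\|+b\|\tilde Ad\|\big)\le CNW .$$

Insert these bounds into (26). Since $\varepsilon/b\le1$, we obtain

$$\|d\|\le N\le C\Big(1+\frac{\varepsilon\sqrt p}b\Big)W_X+C\sqrt p\,W_r .\qquad\square$$

**Corollary 3** Under the conditions of Theorem 2, let $n\ge Cp/\varepsilon^2$. Let the data consist of $m\ge(1-\varepsilon)n$ independent observations from $P$ and $n-m$ arbitrary points, which may depend on them. Then the following holds with probability at least $1-C\exp(-cn\varepsilon^2)$. The estimate $T_{\varepsilon,b}$ has error at most $C_1b$, and any change of any one observation moves it by at most

$$\frac Cn\Big[\Big(1+\frac{\varepsilon\sqrt p}b\Big)\|\Delta x\|+\sqrt p\,|\Delta r|\Big].$$

**Proof:** On the event of Lemma 2(ii), the empirical distributions before and after the change both lie in $\mathcal R_\varepsilon$. Apply Theorem 2. □

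**Theorem 3** Let Conditions $\mathcal C1$ hold and fix $\bar\varepsilon\in(0,\frac12)$. There are constants $C_1$ and $C$, depending only on $\bar\varepsilon$, such that for all $p\ge2$, $0<\varepsilon\le\bar\varepsilon$ and $C_1\varepsilon\le b<\infty$,

$$\frac17\Big(1+\frac{\varepsilon\sqrt p}{\min\{b,1\}}\Big)\ \le\ \inf_T\lambda(T,\varepsilon)\ \le\ C\Big(1+\frac{\varepsilon\sqrt p}{\min\{b,1\}}\Big).$$

The infimum is over all equivariant $T$ with $B(T,\varepsilon)\le b$.

**Proof:** Put $x=\varepsilon\sqrt p/\min\{b,1\}$. Since $p-1\ge p/2$, Corollary 1 and Theorem 1 give

$$\lambda(T,\varepsilon)\ge\max\{1,\ x/(4\sqrt2)\}\ge(1+x)/7 .$$

For the upper bound, fix $\alpha,\eta,w$ as in $\mathcal C2$ and take $C_1\ge1$ from Theorem 2. Use $T_{\varepsilon,b_0}$ with $b_0=\min\{b/C_1,1\}\in[\varepsilon,1]$. Its maximum bias is at most $b$. By Lemma 2(i) and (22), its sensitivity is at most $C(1+\varepsilon\sqrt p/b_0)$. □

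## Conclusions

In the Gaussian model, sensitivity to one misrecorded explanatory value is a consequence of robustness, and no choice of objective function removes it from an equivariant estimator. Dimension-free sensitivity together with finite bias is possible only for contamination of order at most $p^{-1/2}$. Theorem 3 gives the price of anything more. No comparable price is paid elsewhere. The sensitivity to the residual can be kept at the order $\sqrt p$, which Corollary 1 shows to be necessary even without contamination. The error scale can be estimated with dimension-free bias and sensitivity (Lemma 3).

The results have limits. The lower bound concerns large samples and exceeds 1 only for fairly large $p$, so it does not quantify the small example in [7]. The matching estimator is rotation-equivariant but not affine equivariant, and we give no fast algorithm for it. The best constants in Theorem 3 remain to be found, as does the exact order within the smaller class of affine equivariant estimators.
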